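# A Stable Theorem of the Alternative for Structured Perturbations: An Extension of the Mangasarian Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian characterized the linear systems that stay solvable under all small perturbations of their data. We extend his theorem to polyhedral or compact convex systems whose m × n data matrix is perturbed only within a given linear space. For every such space, a system is regular on some subspace of its variables if and only if min{m,n} coupled copies of it stay solvable. This number of copies cannot be lowered. We determine exactly the spaces for which a single copy always suffices. They include all spaces spanned by rank-one matrices. They are also exactly the spaces for which every polyhedral system that stays solvable does so with bounded solutions. The criteria extend to all closed convex systems if bounded solutions are required. For the spaces just described, we give applications to the conic Gordan theorem and to the continuity of solution sets.

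**AMS Subject Classification:** 90C05, 90C31, 15A39

**Key Words:** Theorems of the alternative; Linear inequalities; Structured perturbations; Matrix spaces

## Significance and explanation

In a typical model some coefficients are exact and others vary together. The classical stability test lets them all vary freely, so it can reject a model that no small permitted error would make infeasible. We give a test that respects the structure of the errors, and we identify the linear structures for which it is exact.

## 1. Introduction

The Gordan theorem [6] says that Dy > 0 is solvable exactly when Dᵀv = 0, 0 ≠ v ≥ 0 is not. The first property survives small changes in D. Mangasarian [14, Theorem 1] found the corresponding statement for the system

$$Ax+By=a,\qquad Cx+Dy\ge c,\qquad x\ge0. \tag{1}$$

Three of his equivalent alternatives are:

(M1) For each (b,d) there is γ ∈ (0,1] such that (1) is solvable with right-hand side (a+γb, c+γd).

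(M2) Only (u,v) = 0 satisfies Aᵀu+Cᵀv ≤ 0, Bᵀu+Dᵀv = 0, aᵀu+cᵀv ≥ 0, v ≥ 0.

(M3) System (1) stays solvable under all sufficiently small perturbations of (A,B,C,D,a,c).

For restricted perturbations, (M1) and (M2) are no longer necessary. Consider

$$x_1+x_2=1,\qquad \epsilon_1x_1+\epsilon_2x_2=0,\qquad x\ge0,$$

which violates them at ε = 0. It becomes unsolvable when ε₁ = ε₂ ≠ 0. Yet it is always solvable if the perturbations obey ε₂ = 0, and also if they obey ε₂ = −ε₁.

Condition (M1) is the regularity condition of Robinson [18, 19]. The distance to its failure was studied by Renegar [17] and by Dontchev, Lewis and Rockafellar [5]. Peña [16] and Lewis [11] obtained the distance to nonsurjectivity under block-structured perturbations. That distance is zero for a system that is already irregular, so it does not separate the cases above. Particular structures have also been studied directly. Daniilidis, Goberna, López and Lucchetti [2] perturb only the left-hand sides. Hladík [7] and Hladík and Rohn [8] treat entries that vary independently in intervals. Here we allow an arbitrary linear space of perturbations.

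Let G ⊂ ℝⁿ × ℝᵐ be a nonempty closed convex set, where m,n ≥ 1, and let 𝓛 be a linear space of real m × n matrices. We study the system

$$(z,Ez)\in G,\qquad E\in\mathcal L, \tag{2}$$

and write F(E) for its set of solutions z. To obtain (1), take z = (x,y,ξ), w = (w′,w″) and

$$G=\{(z,w)\mid x\ge0,\ \xi=1,\ Ax+By-a+w'=0,\ Cx+Dy-c+w''\ge0\}. \tag{3}$$

Then E perturbs the matrix $\begin{pmatrix}A&B&-a\\C&D&-c\end{pmatrix}$. The phrase "for all small E" will mean "for all E ∈ 𝓛 with ‖E‖ ≤ δ, for some δ > 0".

**Definition 1.** System (2) is *stable* if F(E) ≠ ∅ for all small E. It is *boundedly stable* if one fixed ball meets F(E) for all small E. The *d-fold coupled system* is

$$\Big(z^i,\ \sum_{j=1}^dE_{ij}z^j\Big)\in G,\qquad i=1,\dots,d,\qquad E_{ij}\in\mathcal L .$$

It is again of the form (2), with the block matrix $(E_{ij})$ as the perturbation.

**Definition 2.** For a subspace U ⊂ ℝⁿ, let 𝓛U be the span of the vectors Ez with E ∈ 𝓛 and z ∈ U. We call U *regular* if for each w ∈ 𝓛U there are z ∈ U and γ > 0 with (z,γw) ∈ G.

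Taking w = 0 shows that a regular subspace meets F(0).

**Definition 3.** The space 𝓛 is *admissible* if the following holds for every r and all X ∈ ℝⁿˣʳ, Y ∈ ℝᵐˣʳ. If all the matrices YᵀEX, E ∈ 𝓛, are lower triangular and have trace zero, then they all have zero diagonal.

The main features of our results are these.

(a) For polyhedral or compact G and every 𝓛, a regular subspace exists if and only if the min{m,n}-fold coupled system is stable. The number of copies is best possible (Theorems 1 and 4).

(b) For such G and admissible 𝓛, stability of (2) itself suffices. For every inadmissible 𝓛 this fails for some polyhedron (Theorems 1 and 3).

(c) For admissible 𝓛 and any closed convex G, the solutions that persist under perturbation are exactly those lying in a regular subspace (Theorem 6).

Several ideas come from other settings. For homogeneous equations Mz = 0, regularity of U reads 𝓛U ⊂ MU. The largest such U is the limit of a generalized Wong sequence of Ivanyos, Karpinski, Qiao and Santha [10]. The special role of rank-one generators goes back to Lovász's work on singular matrix spaces [13]. Coupled copies are modeled on the blow-ups used for noncommutative rank; see [4]. Alternative (i′) below resembles the certificates of facial reduction [1, 12], although our subspaces need not come from faces.

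Vector norms are Euclidean, matrix norms are the induced ones, and e is a vector of ones. The distance to the empty set is +∞. We write

$$\mathcal L^Tq=\{E^Tq\mid E\in\mathcal L\},\qquad G_U=G\cap(U\times\mathcal LU),\qquad \sigma(p,q)=\sup_{(z,w)\in G}(p^Tz+q^Tw).$$

An empty sum of subspaces is {0}.

## 2. A structured stable theorem of the alternative

We state the main result first.

**Theorem 1 (Structured stable theorem of the alternative).** Let G be a nonempty polyhedron or a nonempty compact convex set. Let 𝓛 be any linear space of m × n matrices, and let k = min{m,n}. The following are equivalent:

(i) There is a regular subspace.

(ii) The k-fold coupled system is stable.

(iii) For every d ≥ 1, the d-fold coupled system is boundedly stable.

If G is a polyhedron, they are equivalent to:

(i′) There are no pairs $(p_j,q_j)\in\mathbb R^n\times\mathbb R^m$, j = 1,…,k+1, such that

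$$p_j\in\sum_{i<j}\mathcal L^Tq_i\ \text{ and }\ \sigma(p_j,q_j)\le0\ \text{ for all }j,\qquad \sigma(p_{k+1},q_{k+1})<0 .$$

If 𝓛 is admissible, then (i)–(iii) are also equivalent to each of the following:

(iv) System (2) is stable.

(iv′) For all small E, the inequality σ(−Eᵀq, q) < 0 has no solution q.

(v) There are ẑ ∈ ℝⁿ and Z ∈ ℝⁿˣᵐ such that (I−ZE)⁻¹ẑ ∈ F(E) for all small E.

(vi) There is δ > 0 such that (z, E(z)z) ∈ G is solvable for every continuous map E: ℝⁿ → 𝓛 with sup‖E(z)‖ ≤ δ.

The proof uses three lemmas and the following form of the separation theorem.

(S) *If a polyhedron or compact convex set misses a subspace N, then some vector in N^⊥ has negative inner product with every point of the set.*

Indeed, the projection of the set onto N^⊥ is closed and convex and omits the origin.

The first lemma supplies admissible spaces. As in [3], call 𝓛 *transitive* if for all nonzero q and z there is E ∈ 𝓛 with qᵀEz ≠ 0.

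**Lemma 1.** Transitive spaces are admissible. Admissibility is preserved by sums of spaces and by passing from 𝓛 to P𝓛Q for fixed matrices P and Q. In particular, every space spanned by matrices of rank at most one is admissible.

*Proof.* Let 𝓛 be transitive, and let X and Y satisfy the hypothesis of Definition 3. Suppose that two diagonal entries of YᵀEX, with indices i < j, are both nonzero as functions of E. Then column i of Y and column j of X are nonzero. Hence entry (i,j) is nonzero for some E, which contradicts triangularity. So at most one diagonal entry is nonzero, and the trace condition makes it zero too.

If the hypothesis of Definition 3 holds for a sum, it holds for each summand, and the conclusions add. For P𝓛Q, apply the definition to QX and PᵀY. A matrix of rank at most one spans a space of the form Pℝ¹ˣ¹Q. □

Thus sparsity patterns and the block structures of [11, 16] are admissible. So are the symmetric, Hankel and Toeplitz matrices and the weighted Laplacians of a graph, since all these spaces have rank-one generators. The multiples of the 2 × 2 identity are not admissible: take Y = I and X = diag(1,−1).

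**Lemma 2.** Let U be a subspace that meets F(0) and is not regular. Then there is a nonzero q ∈ 𝓛U with qᵀw ≤ 0 for all (z,w) ∈ $G_U$. The subspace U′ = U ∩ (𝓛ᵀq)^⊥ satisfies dim U′ < dim U and dim 𝓛U′ < dim 𝓛U.

*Proof.* The set {γw | γ > 0, (z,w) ∈ $G_U$} is a nonempty convex cone in 𝓛U, and it is not all of 𝓛U. It therefore lies in a closed half-space of 𝓛U through the origin [20, Corollary 11.7.3]. This gives q. Since 𝓛U′ ⊂ 𝓛U ∩ q^⊥, both dimensions drop. □

The next lemma is the step in which admissibility is used.

**Lemma 3.** Let 𝓛 be admissible and let q₁,…,q_r ∈ ℝᵐ. Put $W_j=\sum_{i\le j}\mathcal L^Tq_i$, and let $\Pi_j$ be the orthogonal projector onto $N_j=W_j\cap W_{j-1}^\perp$. There are θ, κ > 0 with the following property. If t₁,…,t_r > 0, $t_{j+1}\le\theta t_j$ for j < r, and $b\in W_r$, then some H ∈ 𝓛 satisfies

$$H^T\sum_{j=1}^r t_jq_j=b,\qquad \|H\|\le\kappa\max_j\frac{\|\Pi_jb\|}{t_j}.$$

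*Proof.* Define Λ: 𝓛 → N₁ × ⋯ × N_r by $\Lambda(H)_j=\Pi_jH^Tq_j$. We first show that Λ is onto.

Let (z¹,…,zʳ), with $z^j\in N_j$, be orthogonal to the range of Λ. Then the matrix $(q_i^THz^j)_{i,j}$ has trace zero for every H ∈ 𝓛. It is lower triangular, because $H^Tq_i\in W_{j-1}$ when i < j. By admissibility its diagonal vanishes, so $z^j\perp\mathcal L^Tq_j$. Also $z^j\perp W_{j-1}$. Thus $z^j$ is orthogonal to $W_j$ and lies in $W_j$, so it is zero. Hence Λ has a linear right inverse Γ.

Now put

$$\Lambda_t(H)_j=t_j^{-1}\Pi_jH^T\sum_it_iq_i=\Lambda(H)_j+\sum_{i>j}\frac{t_i}{t_j}\Pi_jH^Tq_i .$$

For θ small enough, $\|\Lambda_t\Gamma-I\|\le1/2$ for all permitted t. Then $\Gamma(\Lambda_t\Gamma)^{-1}$ is a right inverse of $\Lambda_t$ of norm at most 2‖Γ‖. Apply it to $(\Pi_jb/t_j)_j$ to obtain H.

The vectors $H^T\sum t_jq_j$ and b lie in $W_r=N_1\oplus\dots\oplus N_r$ and have the same components. They are therefore equal. □

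**Proof of Theorem 1.**

**(i) ⇒ (iii), (v), (vi).** This part holds for every closed convex G and every 𝓛. Let U be regular and put V = 𝓛U.

The projection of $G_U$ onto V is convex and contains a positive multiple of every vector of V. It therefore contains a simplex with 0 in its interior relative to V. Lift the vertices to $G_U$ and interpolate affinely. This gives ẑ ∈ U, a matrix Z with range in U, and ρ > 0 such that

$$(\hat z+Zw,\ w)\in G\qquad\text{for } w\in V,\ \|w\|\le\rho. \tag{4}$$

Put R = 1 + ‖ẑ‖ + ρ‖Z‖ and δ = ρ/(2R). Let E ∈ 𝓛 with ‖E‖ ≤ δ, and let h ∈ V with ‖h‖ ≤ ρ/2. The map w ↦ E(ẑ+Zw) + h sends the ball of radius ρ in V into itself, so it has a fixed point w. Then z = ẑ + Zw satisfies

$$z\in U,\qquad \|z\|\le R,\qquad (z,Ez+h)\in G. \tag{5}$$

For h = 0 we have z = ẑ + ZEz and ‖ZE‖ < 1/2. This proves (v) and the bounded stability of (2). By Brouwer's theorem the fixed point also exists when E depends continuously on z, which proves (vi).

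By (4), the subspace Uᵈ is regular for the d-fold coupled system. Applying the preceding argument to that system gives (iii).

**(iii) ⇒ (ii), (v) ⇒ (iv), (vi) ⇒ (iv).** These are immediate.

**(iv) ⇔ (iv′).** The set F(E) is empty exactly when G misses the graph of E. The orthogonal complement of that graph consists of the pairs (−Eᵀq, q). Apply (S).

**(iv) ⇒ (i), for admissible 𝓛.** Choose a subspace U of least dimension such that F(E) ∩ U ≠ ∅ for all small E. Suppose U is not regular. Take q₁ = q and U′ from Lemma 2, and put W₁ = 𝓛ᵀq₁.

By minimality there are $E_\nu\to0$ in 𝓛 with $F(E_\nu)\cap U'=\emptyset$. Hence $G_U$ misses the subspace $\{(z,E_\nu z)\mid z\in W_1^\perp\}$. By (S) there are $p_\nu$ and $y_\nu$ with

$$p_\nu^Tz+y_\nu^Tw<0\ \text{ on }G_U,\qquad p_\nu+E_\nu^Ty_\nu\in W_1. \tag{6}$$

We use the standard expansion of a sequence by orders of magnitude. After passing to a subsequence,

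$$y_\nu=\sum_{j=2}^rt_{j\nu}q_j,\qquad t_{j\nu}>0,\qquad t_{j+1,\nu}/t_{j\nu}\to0,$$

with fixed vectors $q_j$ and possibly an empty sum. To obtain it, stop if $y_\nu=0$ along a subsequence. Otherwise let q₂ be the limit of $y_\nu/\|y_\nu\|$ along a subsequence and put $t_{2\nu}=q_2^Ty_\nu$. The remainder $y_\nu-t_{2\nu}q_2$ is $o(t_{2\nu})$ and is orthogonal to q₂. Repeat with the remainder. At most m steps are needed.

Choose $t_{1\nu}>0$ so large that $\|p_\nu\|/t_{1\nu}\to0$ and, if r ≥ 2, $t_{2\nu}/t_{1\nu}\to0$. In the notation of Lemma 3, (6) gives $p_\nu\in W_r$. For j ≥ 2 it also gives

$$\Pi_jp_\nu=-\sum_{i\ge j}t_{i\nu}\Pi_jE_\nu^Tq_i=o(t_{j\nu}).$$

For large ν, Lemma 3 therefore yields $H_\nu\in\mathcal L$ with

$$H_\nu\to0,\qquad H_\nu^T(t_{1\nu}q_1+y_\nu)=-p_\nu .$$

By the choice of U, for large ν there is $z\in F(H_\nu)\cap U$. With $w=H_\nu z$ we have $(z,w)\in G_U$, and so

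$$0=(p_\nu^Tz+y_\nu^Tw)+t_{1\nu}q_1^Tw<0.$$

This contradiction shows that U is regular.

**(ii) ⇒ (i), for arbitrary 𝓛.** Suppose there is no regular subspace. Put μ(U) = min{dim U, dim 𝓛U}. We prove the following claim by induction on dim U.

*If d ≥ max{1, μ(U)}, there are arbitrarily small perturbations for which the d-fold coupled system has no solution in Uᵈ.*

The case U = ℝⁿ, d = k then contradicts (ii). If U misses F(0), the zero perturbation proves the claim. So assume that U meets F(0).

*Case d = 1.* Let Π be the orthogonal projector onto U. Since μ(U) ≤ 1, every matrix in 𝓛Π has rank at most one. By Lemma 1, 𝓛Π is admissible.

Consider the system defined by $G_U$ and 𝓛Π. Its solution set at EΠ is F(E) ∩ U. If U″ were regular for this system, then U″ ∩ U would be regular for (2). So it has no regular subspace, and by the implication just proved it is not stable. The map E ↦ EΠ from 𝓛 onto 𝓛Π has a linear right inverse, so small elements of 𝓛Π come from small elements of 𝓛. The claim follows.

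*Case d ≥ 2.* Take q and U′ from Lemma 2. Then d−1 ≥ max{1, μ(U′)}. By induction there are arbitrarily small $(E_{ij})_{2\le i,j\le d}$ for which the (d−1)-fold system has no solution in $(U')^{d-1}$.

Let Φ be the set of its solutions (z²,…,zᵈ) in $U^{d-1}$. This set is a polyhedron or a compact convex set, and it misses $((\mathcal L^Tq)^\perp)^{d-1}$. By (S) there are H₂,…,H_d ∈ 𝓛 with

$$\sum_{j\ge2}q^TH_jz^j>0\qquad\text{on }\Phi .$$

Set $E_{i1}=0$ for all i, and $E_{1j}=tH_j$ for j ≥ 2, where t > 0 is arbitrarily small. A solution in Uᵈ of the resulting system would have (z²,…,zᵈ) ∈ Φ. It would also have $(z^1,w)\in G_U$ for $w=t\sum_{j\ge2}H_jz^j$. Then qᵀw > 0, contrary to Lemma 2. This proves the claim.

**(i) ⇒ (i′).** Let U be regular, and suppose that pairs as in (i′) exist. If $p_j\perp U$, then $q_j^Tw\le0$ on $G_U$. Regularity gives $q_j\perp\mathcal LU$, that is, $\mathcal L^Tq_j\perp U$. Since p₁ = 0, induction shows that every $p_j$ is orthogonal to U. A point (z,0) ∈ G with z ∈ U now gives $\sigma(p_{k+1},q_{k+1})\ge0$, a contradiction.

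**(i′) ⇒ (i), for polyhedral G.** Suppose there is no regular subspace. We construct the pairs successively. Given those with index less than j, put $W=\sum_{i<j}\mathcal L^Tq_i$ and U = W^⊥.

If U misses F(0), apply (S) to U × {0}. This gives $p_j\in W$ and $q_j$ with $\sigma(p_j,q_j)<0$, and we stop.

Otherwise the polyhedron {w | (z,w) ∈ G for some z ∈ U} contains 0. It generates a closed convex cone [20, Corollary 19.7.1]. This cone does not contain 𝓛U, because U is not regular. So there is $q_j$, not orthogonal to 𝓛U, such that

$$\max\{q_j^Tw\mid (z,w)\in G,\ z\in U\}=0 .$$

Linear programming duality gives a multiplier $p_j\in U^\perp=W$ with $\sigma(p_j,q_j)=0$.

In this second case $\mathcal L^Tq_j\not\subset W$. Thus W grows, and $q_j$ is linearly independent of its predecessors. The second case can therefore occur at most k times. Prefixing zero pairs if necessary, we obtain k+1 pairs that violate (i′). □

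**Corollary 1.** Let G be any nonempty closed convex set. A regular subspace exists if and only if the k-fold coupled system is boundedly stable. If 𝓛 is admissible, one exists if and only if (2) is boundedly stable.

*Proof.* A regular subspace gives bounded stability by the first part of the proof above. Conversely, a boundedly stable system, coupled or not, remains stable when G is intersected with a sufficiently large closed ball. Theorem 1 gives a regular subspace for the intersection, and this subspace is regular for G. □

As in [14, Theorem 2], the alternatives reproduce themselves at nearby data.

**Theorem 2 (Replication theorem).** Let G be closed and convex, let 𝓛 be arbitrary, and let U be regular. There are δ, κ > 0 such that the following hold for all E, E′ ∈ 𝓛 of norm at most δ.

(a) U is regular for the system centered at E, which is defined by the set {(z,w) | (z,Ez+w) ∈ G}.

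(b) Every z ∈ F(E) ∩ U satisfies dist(z, F(E′) ∩ U) ≤ κ(1+‖z‖)²‖E′−E‖.

*Proof.* Part (a) follows from (5). For (b) we use Robinson's convexity argument [19]. Let h = (E′−E)z ∈ 𝓛U, so that (z, E′z−h) ∈ G. We may assume h ≠ 0. By (5) there is z″ ∈ U with ‖z″‖ ≤ R and

$$\Big(z'',\ E'z''+\frac{\rho h}{2\|h\|}\Big)\in G .$$

Put τ = 2‖h‖/(2‖h‖+ρ). By convexity, (1−τ)z + τz″ lies in F(E′) ∩ U. Its distance from z is at most (2/ρ)‖E′−E‖‖z‖(‖z‖+R). □

The next two theorems show that neither admissibility nor the number of copies in Theorem 1 can be improved.

**Theorem 3 (Necessity of admissibility).** For a linear space 𝓛 the following are equivalent:

(a) 𝓛 is admissible.

(b) For every polyhedron G, if (2) is boundedly stable, then there is a regular subspace.

(c) For every polyhedron G, if (2) is stable, then it is boundedly stable.

*Proof.* Theorem 1 shows that (a) implies (b) and (c).

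Suppose 𝓛 is not admissible. Choose X and Y = [q₁ ⋯ q_r] violating Definition 3, with r least. Write T = YᵀEX, and let d₁,…,d_r be its diagonal entries, regarded as linear functions of E. Clearly r ≥ 2. No $d_j$ vanishes identically, since otherwise index j could be deleted.

The functions $d_1,\dots,d_{r-1}$ are linearly independent. Indeed, suppose $\sum_{j<r}\alpha_jd_j=0$ is a nontrivial relation. Deleting index r and multiplying column j of X by $\alpha_j$ would give a smaller violation.

Hence some E₀ ∈ 𝓛 has $d_j(E_0)=-1$ for j < r and $d_r(E_0)=r-1$. The matrix YᵀE₀X is nonsingular, so X is injective.

For ξ ∈ ℝʳ put ξ₀ = 0 and $\ell_i(\xi,w)=\xi_{i-1}+q_i^Tw$. Let $\eta^j$ be the vector whose components are 0 before position j and 1 from position j on. For all small E, the entries of T are at most 1/(2r) in absolute value, and then

$$\ell_i(\eta^j,EX\eta^j)\ \begin{cases}=0,&i<j,\\ =d_j(E),&i=j,\\ \ge1/2,&i>j.\end{cases} \tag{7}$$

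*Failure of (b).* Let

$$G=\{(X\xi,w)\mid 0\le\xi\le e,\ \xi_r=1,\ \ell_i(\xi,w)\ge0\text{ for all }i\}.$$

Since T has trace zero, some $d_j(E)$ is nonnegative. By (7), $X\eta^j\in F(E)$. So the system is boundedly stable.

Suppose U is regular, and let Ξ = {ξ | Xξ ∈ U}. Assume that $\xi_0,\dots,\xi_{j-1}$ vanish on Ξ. Then $q_j^Tw\ge0$ on $G_U$, and regularity gives $q_j\perp\mathcal LU$. For ξ ∈ Ξ it follows that

$$0=q_j^TE_0X\xi=d_j(E_0)\,\xi_j ,$$

so $\xi_j=0$. By induction Ξ = {0}. Because G requires $\xi_r=1$, the subspace U misses F(0), a contradiction.

*Failure of (c).* Let

$$G=\{(X\xi,w)\mid \xi\ge0,\ \ell_i(\xi,w)\ge0\text{ for }i<r,\ \ell_r(\xi,w)\ge1\}.$$

If $d_j(E)\ge0$ for some j < r, then $2X\eta^j\in F(E)$ by (7). Otherwise $d_r(E)>0$ and $X\eta^r/d_r(E)\in F(E)$. So the system is stable.

For E = tE₀ with t > 0, the first r−1 inequalities successively force $\xi_1=\dots=\xi_{r-1}=0$. The last one then gives $\xi_r\ge1/(t(r-1))$. Since X is injective, the system is not boundedly stable. □

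**Theorem 4 (Number of copies).** For all m and n with k = min{m,n} ≥ 2, there are a polyhedron G and a one-dimensional space 𝓛 such that the d-fold coupled system is stable for every d < k, but not for d = k.

*Proof.* Let 𝓛 be spanned by the m × n matrix with ones in its k diagonal positions and zeros elsewhere. With z₀ = 0, define G by

$$z_{j-1}+w_j\ge0\quad(j<k),\qquad z_{k-1}+w_k\ge1 .$$

Let $\zeta^j\in\mathbb R^d$ collect the jth components of the d copies of z, with ζ⁰ = 0. The coupled system reads

$$\zeta^{j-1}+T\zeta^j\ge0\quad(j<k),\qquad \zeta^{k-1}+T\zeta^k\ge e,$$

where the d × d matrix T is the perturbation. By the Farkas theorem it is unsolvable exactly when there are λ¹,…,λᵏ ≥ 0 in ℝᵈ with

$$T^T\lambda^j=-\lambda^{j+1}\quad(j<k),\qquad T^T\lambda^k=0,\qquad\lambda^k\ne0 .$$

Such vectors form a Jordan chain, so they are linearly independent. This is impossible for d < k.

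For d = k and t > 0, let $\lambda^j$ be $t^j$ times the jth unit vector. The equations then define a matrix T of norm t, and t may be arbitrarily small. □

**Remark 1.** Take G from (3), and let 𝓛 be the space of all matrices. A regular subspace contains a nonzero vector, so 𝓛U = ℝᵐ. Thus (i) says that ℝⁿ is regular, which is (M1). Alternative (iv) is (M3).

In a solution of the system in (i′), the first nonzero $q_j$ has $p_j=0$. Conversely, any q₁ ≠ 0 with σ(0,q₁) ≤ 0 extends to a solution: let $p_{k+1}$ be minus the last unit vector and let all remaining vectors be zero. With q₁ = −(u,v), alternative (i′) becomes (M2).

**Remark 2.** Boundedness cannot be dropped from Corollary 1. Let n = 3, m = 1, 𝓛 = {(ε₁,ε₂,0)} and

$$G=\{(z,0)\mid z_1\ge0,\ z_3\ge0,\ z_3(\sqrt{z_1}+z_2)\ge1\}.$$

The space 𝓛 is admissible, and G is closed and convex. Every line through the origin of the (z₁,z₂)-plane contains a point with z₁ ≥ 0 and √z₁ + z₂ > 0, so the system is stable. A regular U would have 𝓛U = {0}. Then z₁ = z₂ = 0 on U, and U would miss F(0).

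**Remark 3.** For inadmissible 𝓛 we do not characterize the stability of a single copy. For general 𝓛, deciding it is NP-hard. To see this, take a quartic form $f(\epsilon)=\sum f_\alpha\epsilon^\alpha$ and introduce a variable $z_\alpha$ for each monomial of degree at most four. Set the variable of the constant monomial equal to 1. For each other monomial choose one factorization $\epsilon^\alpha=\epsilon_i\epsilon^\beta$ and impose $z_\alpha=\epsilon_iz_\beta$. Finally impose $\sum f_\alpha z_\alpha\ge0$. This system is stable exactly when f is nonnegative, which is NP-hard to decide [15].

## 3. Some applications of the structured theorem

The solvability of Gordan's strict system is always preserved by small perturbations. Our first application determines when the solvability of the other system is preserved. It covers every pointed closed convex cone, including the positive semidefinite cone.

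**Theorem 5 (Structured conic Gordan theorem).** Let K ≠ {0} be a pointed closed convex cone in ℝⁿ with dual cone K⁺. Let M ∈ ℝᵐˣⁿ, and let 𝓛 be admissible. The following are equivalent:

(i) For all small E, the system (M+E)z = 0, 0 ≠ z ∈ K has a solution.

(ii) For all small E, the system (M+E)ᵀq ∈ int K⁺ has no solution.

(iii) There is a subspace U such that 𝓛U ⊂ M(K∩U) and Mz = 0 for some nonzero z ∈ K∩U.

*Proof.* Fix g ∈ int K⁺ and put

$$G=\{(z,-Mz)\mid z\in K,\ g^Tz=1\}.$$

This set is nonempty, compact and convex. Statements (i) and (ii) are alternatives (iv) and (iv′) of Theorem 1. A subspace U is regular exactly when each w ∈ 𝓛U equals −Mz for some nonzero z ∈ K∩U. This is (iii). □

We next ask which individual solutions survive. For a subspace U, let C(U) be the set of w such that (z,γw) ∈ G for some z ∈ U and γ > 0. This is a convex cone that increases with U, and U is regular exactly when 𝓛U ⊂ C(U). Hence a sum of regular subspaces is regular. If any regular subspace exists, there is therefore a largest one, which we denote by U*.

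**Theorem 6 (Persistence of solutions).** Let G be closed and convex, let 𝓛 be admissible, and let z̄ ∈ F(0). The following are equivalent:

(i) U* exists and contains z̄.

(ii) There is κ such that dist(z̄, F(E)) ≤ κ‖E‖ for all small E.

(iii) dist(z̄, F(E)) → 0 as E → 0 in 𝓛.

*Proof.* **(i) ⇒ (ii).** Apply Theorem 2(b).

**(ii) ⇒ (iii).** This is immediate.

**(iii) ⇒ (i).** For ε > 0, the compact convex set

$$\{(z,w)\in G\mid \|z-\bar z\|\le\epsilon,\ \|w\|\le1\}$$

defines a stable system. By Theorem 1 it has a regular subspace, which contains a point within ε of z̄. That subspace is also regular for G, so U* exists and contains it. Since ε is arbitrary, z̄ ∈ U*. □

For polyhedra, persistence of every solution at the nominal data already forces Lipschitz behavior on a whole neighborhood of the data.

**Theorem 7 (Continuity of polyhedral solution sets).** Let G be a polyhedron, let 𝓛 be admissible, and suppose F(0) ≠ ∅. The following are equivalent:

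(i) For each z ∈ F(0), dist(z, F(E)) → 0 as E → 0 in 𝓛.

(ii) Some regular subspace contains F(0).

(iii) There is κ such that, for all small E and E′ and all z ∈ F(E),

$$\operatorname{dist}(z,F(E'))\le\kappa(1+\|z\|)^2\|E'-E\|.$$

*Proof.* **(i) ⇒ (ii).** Apply Theorem 6.

**(ii) ⇒ (iii).** Let U ⊃ F(0) be regular and put V = 𝓛U. Suppose (z,w) ∈ G and w ∈ V. By regularity, (z′,−γw) ∈ G for some z′ ∈ U and γ > 0. Convexity gives (γz+z′)/(1+γ) ∈ F(0) ⊂ U, so z ∈ U. Thus the nonempty polyhedron G ∩ (ℝⁿ × V) lies in U × V.

Hoffman's theorem [9] bounds the distance to the solution set of a solvable finite linear system by a constant times the residual. Applied to this polyhedron, it gives β such that

$$\operatorname{dist}(z,U)\le\beta\operatorname{dist}(w,V)\qquad\text{for }(z,w)\in G.$$

Since EU ⊂ V, every z ∈ F(E) satisfies

$$\operatorname{dist}(z,U)\le\beta\operatorname{dist}(Ez,V)\le\beta\|E\|\operatorname{dist}(z,U).$$

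Hence F(E) ⊂ U whenever β‖E‖ < 1. Theorem 2(b) now gives (iii).

**(iii) ⇒ (i).** Take E = 0. □

Polyhedrality is needed in Theorem 7. For G = {(z,w) ∈ ℝ² | z⁴ ≤ w} and 𝓛 = ℝ, the only nominal solution is z = 0, and it persists. However, F(ε) = [0, ε^{1/3}] for ε > 0, so (iii) fails.
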